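# A Short Proof that Strictly Proper Mechanisms Admit Arbitrage

Claude

*Autonomous unpublished manuscript*

## Abstract

Strictly proper scoring rules reward a lone forecaster for honesty. Chun and Shachter (2011) showed that forecasters who disagree can nevertheless earn more in every state by making a common report. They gave separate proofs for binary events, concave rules and the spherical rule. We give one proof, a few lines long, for every continuous strictly proper rule. The coalition reports the belief under which its expected gain from cooperating is smallest, and a single chain of inequalities shows that it gains at least this amount in every state. The proof uses only the definition of strict properness and the fact that a continuous function on a compact set has a minimum.

## 1 Introduction

A decision maker who buys forecasts would like the sellers to say what they believe. Strictly proper scoring rules give each forecaster a reason to do so (Savage 1971). The same incentive underlies market scoring rules (Hanson 2003) and self-financed competitions (Kilgour and Gerchak 2004, Lambert et al. 2008).

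The incentive does not survive cooperation. French (1985) suggested that under a concave rule, forecasters gain by all reporting their average belief. Chun and Shachter (2011) proved that a coalition whose members disagree has a sure gain when the event is binary, when the rule is strictly concave, and when the rule is spherical (their Theorems 1–3). They then transferred the gain to competitive mechanisms. Each case is proved by constructing a report and checking it, which for the spherical rule takes an appendix.

More general arguments are known. Neyman and Roughgarden (2021a) represent the rule by a differentiable convex function, average its gradients at the members' beliefs, and express the gain through Bregman divergences. For the average to correspond to a forecast they assume that the gradient has convex range, a property that they call convex exposure and check for the usual rules. For other rules they define the pooled forecast by minimizing a sum of Bregman divergences (see also Neyman 2024).

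The same mathematics appears in proofs that an incoherent forecast is dominated by a coherent one. Predd et al. (2009) use a convex representation and a Bregman projection. Their theorem was extended to non-additive rules by Pettigrew (2022), Nielsen (2022) and Pruss (2021), the last using two separating hyperplanes. A dominating forecast can also be obtained from Levin's lemma, a result of fixed-point type (Chernov et al. 2010).

In this paper we prove the arbitrage theorem directly from the inequality that defines strict properness. We need no representation theorem, derivative, separating hyperplane or fixed point, and no calculation that depends on the rule. Our contribution is this proof, and we claim no novelty for the general statement. The report we use coincides with the pooled forecast of Neyman and Roughgarden. The step of mixing a little of another distribution into an extremal one is borrowed from the maximum entropy arguments of Topsøe (1979) and Grünwald and Dawid (2004), and is close to a device of Minty (1962).

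Section 2 fixes the notation. Section 3 gives the proof and recovers the explicit reports of Chun and Shachter. Section 4 treats competitive mechanisms, and Section 5 concludes.

## 2 Scoring Rules and Contracts

An uncertain quantity has states $E_1,\dots,E_m$. Forecasts lie in the probability simplex $\Delta_m$, whose vertices are $\mathbf e_1,\dots,\mathbf e_m$. Player $i\in\mathcal N=\{1,\dots,n\}$ has a belief $\mathbf p_i\in\Delta_m$, a report $\mathbf r_i\in\Delta_m$ and a weight $w_i>0$. For $\mathcal C\subseteq\mathcal N$ we write $w_{\mathcal C}=\sum_{i\in\mathcal C}w_i$.

A *scoring rule* gives the report $\mathbf r$ a real score $S(\mathbf r,E_j)$ in state $E_j$. We collect these $m$ scores in a vector $\mathbf S(\mathbf r)$. The rule is *strictly proper* if

$$\mathbf p\cdot\mathbf S(\mathbf r)<\mathbf p\cdot\mathbf S(\mathbf p)\qquad\text{for all distinct }\mathbf p,\mathbf r\in\Delta_m, \tag{1}$$

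and *continuous* if $\mathbf S$ is continuous on $\Delta_m$. Chun and Shachter take every strictly proper rule to have the form $S(\mathbf r,E_j)=G(\mathbf r)+\nabla G(\mathbf r)\cdot(\mathbf e_j-\mathbf r)$ with $G$ continuously differentiable and strictly convex. Continuity is therefore already among their assumptions, and Example 4 shows that it cannot be dropped.

A *contract* specifies the payment $\Pi_i$ to player $i$ in state $E_j$. We consider three.

**Traditional:**
$$\Pi_i=w_iS(\mathbf r_i,E_j). \tag{2}$$

**Self-financed:**
$$\Pi_i=w_iS(\mathbf r_i,E_j)-\frac{w_i}{w_{\mathcal N}}\sum_{k\in\mathcal N}w_kS(\mathbf r_k,E_j). \tag{3}$$

**Market scoring rule**, with a fixed opening forecast $\mathbf r_0$:
$$\Pi_i=S(\mathbf r_i,E_j)-S(\mathbf r_{i-1},E_j). \tag{4}$$

## 3 Arbitrage with Traditional Scoring Rules

A *coalition* is a set $\mathcal C$ of at least two players. Its members *disagree* if their beliefs are not all equal. Its *surplus* in a state is its total payment minus the total it would receive by reporting truthfully, with the outsiders' reports held fixed.

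A contract *admits arbitrage* for $\mathcal C$ if, whenever the members disagree, they have reports whose surplus is positive in every state, whatever the outsiders report. It does so *with identical reports* if the members can achieve this by all reporting the same forecast.

### 3.1 Continuous Scoring Rules

Imagine an intermediary who submits her own belief on behalf of every member. Whatever she believes, she expects a positive surplus. We pick the belief for which she expects the least.

**Theorem 1** (Arbitrage with a Continuous Scoring Rule). *If $S$ is continuous and strictly proper, then contract (2) admits arbitrage with identical reports for every coalition.*

*Proof.* Suppose that the members of $\mathcal C$ disagree. Let

$$\mathbf D(\mathbf r)=\sum_{i\in\mathcal C}w_i\bigl(\mathbf S(\mathbf r)-\mathbf S(\mathbf p_i)\bigr),\qquad f(\mathbf r)=\mathbf r\cdot\mathbf D(\mathbf r),$$

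so that $D_j(\mathbf r)$ is the surplus in state $E_j$ when all members report $\mathbf r$. Let $\mathbf q$ minimize the continuous function $f$ on $\Delta_m$. Applying (1) with $\mathbf p=\mathbf q$ gives

$$f(\mathbf q)>0\qquad\text{and}\qquad\mathbf q\cdot\mathbf D(\mathbf r)\le f(\mathbf q)\quad\text{for all }\mathbf r. \tag{5}$$

The first inequality is strict because some $\mathbf p_i$ differs from $\mathbf q$.

Fix $j$ and put $\mathbf r=(1-t)\mathbf q+t\mathbf e_j$ with $0<t<1$. Then

$$f(\mathbf q)\;\le\;f(\mathbf r)\;=\;(1-t)\,\mathbf q\cdot\mathbf D(\mathbf r)+tD_j(\mathbf r)\;\le\;(1-t)f(\mathbf q)+tD_j(\mathbf r). \tag{6}$$

Hence $D_j(\mathbf r)\ge f(\mathbf q)$. Letting $t\to0$ gives $D_j(\mathbf q)\ge f(\mathbf q)>0$. □

The binary and spherical theorems of Chun and Shachter are special cases, as are their arbitrage results for the quadratic rule and the bounded generalized logarithmic rule.

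The proof also yields the max-min optimality studied by Neyman and Roughgarden (2021a). If the members do not all report $\mathbf q$, then by (1) their expected surplus under $\mathbf q$ is less than $f(\mathbf q)$. Their surplus is therefore less than $f(\mathbf q)$ in some state. So no other reports, identical or not, guarantee as much.

### 3.2 Concave and Unbounded Scoring Rules

Two cases in Chun and Shachter's paper lie outside the wording of Theorem 1. The first is their theorem on concave rules, which does not assume properness. French's argument for it is already a single step, and we include it for completeness.

**Theorem 2** (Arbitrage with a Concave Scoring Rule). *If each $S(\cdot,E_j)$ is strictly concave, then contract (2) admits arbitrage with identical reports for every coalition.*

*Proof.* Let $\mathbf q=\sum_{i\in\mathcal C}w_i\mathbf p_i/w_{\mathcal C}$. When the members disagree, Jensen's inequality gives $w_{\mathcal C}S(\mathbf q,E_j)>\sum_{i\in\mathcal C}w_iS(\mathbf p_i,E_j)$ for every $j$. □

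The second is the logarithmic rule, whose scores are not real-valued on the boundary of the simplex. The chain (6) applies to such rules too.

**Theorem 3** (Arbitrage with an Unbounded Scoring Rule). *Let $\mathbf S:\Delta_m\to[-\infty,\infty)^m$ be continuous, with $S(\mathbf r,E_j)$ finite whenever $r_j>0$. If (1) holds under the convention $0\cdot(-\infty)=0$, then the conclusion of Theorem 1 holds.*

Here a finite payment counts as a positive surplus over $-\infty$. The infinite values are dealt with in the Appendix.

### 3.3 Examples

The theorems above do not depend on this section, which connects Theorem 1 with the formulas of Chun and Shachter. Write $\lambda_i=w_i/w_{\mathcal C}$, let $b>0$, and let $i$ range over a coalition whose members disagree.

Suppose that a common report $\mathbf r$ has the same surplus in all states. Then it is the minimizer $\mathbf q$, since otherwise (1) would give $f(\mathbf r)=\mathbf q\cdot\mathbf D(\mathbf r)<f(\mathbf q)$. For a binary event, where $S(r,E_1)-S(r,E_2)=G'(r)$, equal surplus is exactly their condition $G'(q)=\sum_i\lambda_iG'(p_i)$.

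**Example 1** (Quadratic and Logarithmic Scoring Rules). For $S(\mathbf r,E_j)=a_j+b(2r_j-\|\mathbf r\|^2)$, the report $\mathbf q=\sum_i\lambda_i\mathbf p_i$ cancels the linear terms. It leaves the surplus $b\sum_iw_i(\|\mathbf p_i\|^2-\|\mathbf q\|^2)$ in every state.

Now let $S(\mathbf r,E_j)=a_j+b\log(r_j+l)+bl\sum_k\log(r_k+l)$ with $l\ge0$, and assume that all $p_{ij}>0$ if $l=0$. Put $g_j=\prod_i(p_{ij}+l)^{\lambda_i}$ and $\kappa=(1+ml)/\sum_kg_k$. We have $g_j\ge l$, and $\kappa\ge1$ by the inequality of arithmetic and geometric means, so $q_j=\kappa g_j-l$ defines a forecast. Substitution gives the surplus $bw_{\mathcal C}(1+ml)\log\kappa$ in every state.

**Example 2** (Spherical Scoring Rule). Let $S(\mathbf r,E_j)=a_j+br_j/\|\mathbf r\|$ and $\mathbf Y=\sum_i\lambda_i\mathbf p_i/\|\mathbf p_i\|$. This is an average of unit vectors that are not all equal, so $\|\mathbf Y\|<1$. Choose $s>0$ with $\|\mathbf Y+s\mathbf 1\|=1$, where $\mathbf 1=(1,\dots,1)$, and let $\mathbf q$ be the forecast proportional to $\mathbf Y+s\mathbf 1$. Then $\mathbf q/\|\mathbf q\|-\mathbf Y=s\mathbf 1$, so the surplus is $bw_{\mathcal C}s$ in every state. With $\overline Y=\frac1m\sum_kY_k$, solving for $s$ gives

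$$s=\sqrt{\frac{1-\sum_k(Y_k-\overline Y)^2}{m}}-\overline Y,\qquad q_j=\frac{Y_j+s}{m(\overline Y+s)}.$$

These are the surplus and the report obtained in Chun and Shachter's appendix.

**Example 3** (Cubic Scoring Rule). A report with equal surplus need not exist, so the general theorem cannot be proved by looking for one. The rule $S(\mathbf r,E_j)=3r_j^2-2\sum_kr_k^3$ is strictly proper, because

$$\mathbf p\cdot\bigl(\mathbf S(\mathbf p)-\mathbf S(\mathbf r)\bigr)=\sum_k(p_k-r_k)^2(p_k+2r_k).$$

Take $m=3$ and two members of unit weight who believe $\mathbf e_1$ and $\mathbf e_2$. Equal surplus would require $r_1^2=r_2^2=r_3^2+\frac12$, which forces $r_1+r_2>1$. This is a failure of convex exposure in the sense of Neyman and Roughgarden (2021a). Theorem 1 still applies, and $\mathbf q=(\frac12,\frac12,0)$ earns $\mathbf D(\mathbf q)=(\frac32,\frac32,3)$.

**Example 4** (A Discontinuous Scoring Rule). For a binary event, let $r$ be the reported probability of $E_1$. Pay $-(1-r)^2$ in $E_1$ and $-r^2$ in $E_2$. Add a bonus of $1$, paid in $E_1$ if $r\ge\frac12$ and in $E_2$ otherwise. Honesty maximizes the expected bonus, so the rule is still strictly proper.

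Two members of unit weight who believe $0$ and $1$ receive a truthful total of $0$ in each state. Any common report earns at most $0$ in the state without the bonus. Thus Theorem 1 fails without continuity, even for binary events.

## 4 Arbitrage with Competitive Scoring Rules

In the competitive settings considered by Chun and Shachter, the surplus is a positive multiple of a traditional surplus. The two reductions below are theirs (their Theorems 4 and 6). For an unbounded rule we consider only beliefs and outside reports with finite scores, so that the payments are defined.

### 4.1 Self-Financed Mechanisms

**Theorem 4** (Arbitrage with a Self-Financed Mechanism). *If contract (2) admits arbitrage for a coalition $\mathcal C\ne\mathcal N$, then so does contract (3), with the same reports. In particular, (3) admits arbitrage for every such coalition when $S$ is continuous and strictly proper.*

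*Proof.* Under (3) the coalition receives

$$\Bigl(1-\frac{w_{\mathcal C}}{w_{\mathcal N}}\Bigr)\sum_{i\in\mathcal C}w_iS(\mathbf r_i,E_j)-\frac{w_{\mathcal C}}{w_{\mathcal N}}\sum_{k\notin\mathcal C}w_kS(\mathbf r_k,E_j).$$

The second sum cancels from the surplus, and the coefficient of the first is positive. □

### 4.2 Market Scoring Rules

**Theorem 5** (Arbitrage with a Market Scoring Rule). *Suppose that no two members of $\mathcal C$ report consecutively, and that the outsiders' reports do not depend on the members' reports. If contract (2) with unit weights admits arbitrage for $\mathcal C$, then so does contract (4), with the same reports. In particular, (4) admits arbitrage for $\mathcal C$ when $S$ is continuous and strictly proper.*

*Proof.* For $i\in\mathcal C$, the term $S(\mathbf r_{i-1},E_j)$ is unaffected by the coalition's reports and cancels from the surplus. What remains is the surplus under (2) with unit weights. □

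## 5 Conclusions

Strict properness makes cooperation profitable in expectation under every belief, provided that the coalition reports that belief. At the least favorable belief, the expected profit is also a guaranteed profit. This observation proves Chun and Shachter's arbitrage theorem for any number of states, any weights and any continuous strictly proper rule. We have not revisited their separate analysis of the best coalition size.

The argument relies on the coalition's payment being a positively weighted sum of its members' scores, apart from terms it cannot affect. Contracts with other interactions among the reports can behave differently. After partial results by Freeman et al. (2020), Neyman and Roughgarden (2021b) constructed strictly proper contracts that admit no arbitrage, answering the question that Chun and Shachter left open.

## A Proof of Theorem 3

Suppose that the members disagree. Call a forecast *interior* if all its coordinates are positive, so that all its scores are finite. Let $J$ be the set of indices of the states in which the truthful total is finite. An interior common report beats the truthful total in every other state, so it suffices to find one with positive surplus on $J$. If $J$ is empty, any interior report will do.

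Otherwise, let $F$ be the face of $\Delta_m$ consisting of the forecasts supported on $J$. Define $D_j(\mathbf r)$ as before for $j\in J$ and $\mathbf r\in\Delta_m$, and take inner products over $J$. For $\mathbf p\in F$, the number $f(\mathbf p)=\mathbf p\cdot\mathbf D(\mathbf p)$ is finite. By (1), we have $f(\mathbf p)>0$ and $\mathbf p\cdot\mathbf D(\mathbf r)\le f(\mathbf p)$ for all $\mathbf r\in\Delta_m$.

As interior forecasts $\mathbf r$ tend to $\mathbf p$, we have $\mathbf p\cdot\mathbf D(\mathbf r)\to f(\mathbf p)$, because only coordinates with $p_j>0$ contribute. Thus $f$ is the supremum, over interior $\mathbf r$, of the real linear functions $\mathbf p\mapsto\mathbf p\cdot\mathbf D(\mathbf r)$. It is therefore lower semicontinuous, an observation due to Nielsen (2022), and it attains a minimum at some $\mathbf q\in F$.

For $j\in J$ and $0<t<1$, the forecast $\mathbf r=(1-t)\mathbf q+t\mathbf e_j$ lies in $F$. Its support contains $j$ and the support of $\mathbf q$, so every term of (6) is finite. As before, (6) and continuity give $D_j(\mathbf q)\ge f(\mathbf q)>0$. By continuity again, every interior forecast close enough to $\mathbf q$ has positive surplus on $J$. □
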